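# Semi-Infinite Programming: Stability under Affine Perturbations implies EMFCQ

Claude

*Autonomous unpublished manuscript*

Dorsch, Günzel, Guerra-Vázquez and Rückmann proved that a stationary point of a semi-infinite program satisfies the extended Mangasarian-Fromovitz constraint qualification (EMFCQ) if it is strongly stable under all small $C^2$-perturbations. We show that affine perturbations which do not depend on the index variable suffice, for $C^1$-data and any compact index set. More precisely, if each small affine perturbation has at most one stationary point near the given one, then EMFCQ holds if and only if nearby feasible points survive small constant shifts of the constraints. For $C^2$-data, we also derive EMFCQ from the existence of a locally unique, continuous stationary point map under linear perturbations of the objective and polynomial perturbations of the right-hand sides. Examples show the limits of both results.

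Keywords: Semi-infinite programming, strong stability, affine perturbations, canonical perturbations, extended Mangasarian-Fromovitz constraint qualification

2020 Mathematics Subject Classification: 90C34, 90C31

## 1. Introduction

We study the semi-infinite programming problem

$$SIP(f,H,G)\qquad \text{minimize } f(x) \text{ subject to } x\in M[H,G],$$

with feasible set

$$M[H,G]=\{x\in\mathbb R^n \mid h_i(x)=0,\ i\in I,\ G(x,y)\ge 0,\ y\in Y\}.$$

Here $I=\{1,\dots,m\}$ may be empty, $H=(h_1,\dots,h_m)$, and $Y\subset\mathbb R^r$ is nonempty and compact. Unless more is stated, we assume only that $f$ and the $h_i$ are continuously differentiable and that $G$ and $D_xG$ are continuous on $\mathbb R^n\times Y$. Background on such problems can be found in [8].

A stationary point is strongly stable in the sense of Kojima [11] if it persists, stays locally unique and moves little under all small $C^2$-perturbations of the data. Rückmann [13] carried this notion over to semi-infinite problems and characterized it under the extended Mangasarian-Fromovitz constraint qualification (EMFCQ). Later work concerns, for instance, discretization methods [14] and complementarity constraints [7].

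The constraint qualification is in fact a consequence of strong stability. This was shown by Günzel and Jongen [6] for finite problems, and by Dorsch, Günzel, Guerra-Vázquez and Rückmann [4, Theorem 3.4] for semi-infinite ones. The proof in [4] uses cut-off functions in $x$, which change the problem near one point and leave it unchanged near another. It also uses perturbations that treat the indices $y$ individually. For Lipschitzian notions of stability, the necessity of a constraint qualification is known already under perturbations of the objective and the right-hand sides (see [10] and the discussion in [2, Section 1]). Kojima's definition, however, provides no Lipschitz estimate.

This raises the question of which perturbations, and which parts of the definition, force EMFCQ. Our main result, Theorem 3.4, weakens the hypothesis of [4, Theorem 3.4] in three ways.

- Only affine functions of $x$ are added to the data, and all inequality constraints receive the same one. These perturbations form a space of dimension $(m+2)(n+1)-1$, whatever $Y$ is.
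- The perturbed problems need not have stationary points. We require *at most one* nearby stationary point, and the existence of nearby *feasible* points under constant shifts.
- No second derivatives and no derivatives with respect to $y$ are needed.

Given the uniqueness requirement, the feasibility requirement is equivalent to EMFCQ. To our knowledge, the result is new for finite $Y$ as well.

The linear terms in the constraints cannot be omitted. Without them, Kojima's definition does not imply EMFCQ, even if all $C^2$-perturbations of the objective are admitted. Our second result, Theorem 3.7, describes what remains true. For $G\in C^2$, we perturb the objective linearly and the right-hand sides by constants and by polynomials in $y$ of degree at most $2n+2$. Then EMFCQ is equivalent to the above feasibility requirement together with local closedness of the graph of the stationary point map.

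Section 2 collects definitions and tools. Section 3 contains the proofs of the two theorems and the examples.

## 2. Definitions and basic results

Gradients are regarded as vectors in $\mathbb R^n$. We write $u\cdot x$ for the Euclidean inner product, $\|\cdot\|$ for its norm, $B_\delta(\bar x)$ for the open ball, and $B_\delta=B_\delta(0)$. The closure, convex hull and convex conic hull are denoted by cl, conv and cone, with $\operatorname{cone}\emptyset=\{0\}$.

### Stationary points and the minimum function

For $x\in M[H,G]$ let $Y_0(x)=\{y\in Y\mid G(x,y)=0\}$.

**Definition 2.1.** A point $x\in M[H,G]$ is a *stationary point* of $SIP(f,H,G)$ if

$$Df(x)\in\operatorname{span}\{Dh_i(x)\mid i\in I\}+\operatorname{cone}\{D_xG(x,y)\mid y\in Y_0(x)\}.$$

For $x\in\mathbb R^n$ put

$$g(x)=\min_{y\in Y}G(x,y),\qquad \partial g(x)=\operatorname{conv}\{D_xG(x,y)\mid y\in Y,\ G(x,y)=g(x)\}.$$

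Then $x$ is stationary if and only if $H(x)=0$, $g(x)\ge0$ and

$$Df(x)=\sum_{i\in I}\lambda_iDh_i(x)+\mu u \tag{1}$$

for some $\lambda_i\in\mathbb R$, $u\in\partial g(x)$ and $\mu\ge 0$ with $\mu g(x)=0$. The following properties of $g$ are classical (cf. [3, 15]).

**Lemma 2.2.**

(i) *The function $g$ is locally Lipschitz. The sets $\partial g(x)$ are nonempty and convex, and the graph of $\partial g$ over a compact set is compact.*

(ii) *The directional derivative of $g$ is $g'(x;\xi)=\min\{u\cdot\xi\mid u\in\partial g(x)\}$. If $\varphi$ is $C^1$ near $x$ and $g-\varphi$ has a local maximum at $x$, then $D\varphi(x)\in\partial g(x)$.*

(iii) *Let $\bar x\in\mathbb R^n$ and $\varepsilon>0$. For all sufficiently small $\delta>0$,*

$$g(z)\le g(x)+u\cdot(z-x)+\varepsilon\|z-x\|\qquad\text{for } x,z\in B_\delta(\bar x),\ u\in\partial g(x). \tag{2}$$

**Proof.** Part (i) follows from the compactness of $Y$ and Carathéodory's theorem. The formula in (ii) is Danskin's theorem [3]. At a local maximum it gives $\min_{u\in\partial g(x)}(u-D\varphi(x))\cdot\xi\le0$ for all $\xi$, and the separation theorem yields $D\varphi(x)\in\partial g(x)$.

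For (iii), choose $\delta$ such that $\|D_xG(x,y)-D_xG(z,y)\|\le\varepsilon$ for $x,z\in B_\delta(\bar x)$ and $y\in Y$. If $G(x,y)=g(x)$, then $g(z)\le G(z,y)$ and the mean value theorem give (2) for $u=D_xG(x,y)$. Now take convex combinations. □

### Stability under affine perturbations

Let $\bar x$ be a stationary point of $SIP(f,H,G)$.

**Definition 2.3.** The point $\bar x$ is *strongly stable with respect to a class $\mathcal F$ of perturbations* if there is $\delta^*>0$ with the following property. For each $\delta\in(0,\delta^*]$ there is $\gamma>0$ such that, for every perturbation in $\mathcal F$ of size at most $\gamma$, the perturbed problem has exactly one stationary point in $\operatorname{cl}B_{\delta^*}(\bar x)$, and this point lies in $\operatorname{cl}B_\delta(\bar x)$.

The size of a perturbation is the supremum of the norms of its values and of its first and second derivatives on $\operatorname{cl}B_{\delta^*}(\bar x)\times Y$. In [4, 13], the class $\mathcal F$ consists of all $C^2$-perturbations.

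An *affine perturbation* is given by $p=(a,b_1,\dots,b_m,\beta,d,c)$ with $a,b_i,d\in\mathbb R^n$, $\beta\in\mathbb R^m$ and $c\in\mathbb R$. It leads to the problem $SIP(p)$ with data

$$f(x)+a\cdot(x-\bar x),\qquad h_i(x)+b_i\cdot(x-\bar x)+\beta_i,\qquad G(x,y)+d\cdot(x-\bar x)+c.$$

The minimum function of $SIP(p)$ is $g(x)+d\cdot(x-\bar x)+c$, and $\partial g(x)$ is replaced by $\partial g(x)+d$. Let $\|p\|$ be the largest of the norms of the components of $p$. This norm is equivalent to the size defined above. We use two conditions.

**(U)** There is $\eta>0$ such that $SIP(p)$ has at most one stationary point in $B_\eta(\bar x)$ whenever $\|p\|\le\eta$.

**(F)** For each $\delta>0$, the set $M[H+\beta,G+c]$ meets $B_\delta(\bar x)$ for all sufficiently small constants $\beta\in\mathbb R^m$ and $c\in\mathbb R$.

Strong stability with respect to affine perturbations implies (U) and (F). It is strictly weaker than strong stability in the sense of [4], as $f(x)=x^4$, $m=0$, $G\equiv1$, $\bar x=0$ shows.

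### Constraint qualification

EMFCQ holds at $\bar x\in M[H,G]$ if the vectors $Dh_i(\bar x)$, $i\in I$, are linearly independent and some $\xi\in\mathbb R^n$ satisfies

$$Dh_i(\bar x)\cdot\xi=0,\ i\in I,\qquad D_xG(\bar x,y)\cdot\xi>0,\ y\in Y_0(\bar x). \tag{3}$$

The next fact is well known.

**Lemma 2.4.** *EMFCQ at $\bar x$ implies* (F).

**Proof.** There is a $C^1$-curve $x(t)$ in $H^{-1}(0)$ with $x(0)=\bar x$ and $x'(0)=\xi$. For small $t>0$ we have $g(x(t))>0$. This follows from continuity if $g(\bar x)>0$, and from Lemma 2.2 (i), (ii) otherwise. Moreover, $DH(x(t))$ has rank $m$. Hence $H$ maps each neighbourhood of $x(t)$ onto a neighbourhood of $0$, and (F) follows. □

### Some auxiliary results

We need a standard consequence of Kakutani's theorem [9]. That theorem states that a set-valued self-map of a nonempty compact convex subset of $\mathbb R^k$ has a fixed point if its graph is closed and its values are nonempty and convex.

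**Lemma 2.5.** *Let $K=\operatorname{cl}B_\rho$, and let $\Phi:K\rightrightarrows\mathbb R^n$ have a compact graph and nonempty convex values. If $\zeta\cdot z>0$ whenever $\|z\|=\rho$ and $\zeta\in\Phi(z)$, then $0\in\Phi(z)$ for some $z\in K$.*

**Proof.** Let $K'$ be a closed ball containing $\Phi(K)$, and let $P_K$ be the projection onto $K$. The map $(z,\zeta)\mapsto\{P_K(z-\zeta)\}\times\Phi(z)$ has a fixed point $(z,\zeta)\in K\times K'$. If $\zeta\neq0$, then $\|z\|=\rho$ and $\zeta$ is a negative multiple of $z$, which is excluded. □

We say that a problem with stationary point $\bar x=0$ is *in normal form* if one of the conditions

**(N1)** $m\ge1$ and $Dh_i(0)=0$ for all $i\in I$,

**(N2)** $m=0$, $g(0)=0$ and $0\in\partial g(0)$

holds and, in addition,

$$Df(0)=0,\qquad\text{or}\qquad g(0)=0\ \text{ and }\ Df(0)\in\partial g(0). \tag{4}$$

**Remark 2.6 (Reduction to normal form).** Suppose that EMFCQ fails at the stationary point $\bar x$. Choose $I_0\subset I$ such that $Dh_i(\bar x)$, $i\in I_0$, is a basis of $\operatorname{span}\{Dh_i(\bar x)\mid i\in I\}$, and let $k=|I_0|$. After a translation and an orthogonal transformation, $\bar x=0$ and this span is $\{0\}\times\mathbb R^k$.

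Near $0$, the set $\{x\mid h_i(x)=0,\ i\in I_0\}$ is parametrized by $\Psi(s)=(s,\psi(s))$, $s\in\mathbb R^{n-k}$, where $\psi$ is $C^1$ with $\psi(0)=0$ and $D\psi(0)=0$. The *reduced problem*, defined near $s=0$, has the data $f\circ\Psi$, $h_i\circ\Psi$ $(i\notin I_0)$ and $G(\Psi(\cdot),y)$.

The kernel of the transposed Jacobian of $\Psi$ at $s$ is spanned by $Dh_i(\Psi(s))$, $i\in I_0$. Hence $s$ is feasible (stationary) for the reduced problem if and only if $\Psi(s)$ is feasible (stationary) for the original one. This remains true when functions of $(s,y)$ are added to $G$, and functions of $s$ to $f$ and to $h_i$, $i\notin I_0$. An affine function of $s$ is an affine function of $x$ with the same coefficients. Therefore (U) and (F) pass to the reduced problem.

If $I_0\ne I$, the reduced problem satisfies (N1). If $I_0=I$, then (3) has no solution, and the separation theorem gives (N2). In both cases (1) becomes $Df(0)=\mu u$ with $u\in\partial g(0)$ and $\mu g(0)=0$. If $\mu>0$, we divide $f$ by $\mu$, which only rescales $a$ by a fixed factor. Then (4) holds.

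## 3. Results

Throughout this section, $\bar x$ is a stationary point of $SIP(f,H,G)$.

### Affine perturbations

A point with a degenerate constraint gradient becomes stationary if a small multiple of the objective gradient is added to the constraint gradient. This idea comes from [6] and [4, Proposition 3.1], and we use it below. Since an affine perturbation cannot be localized, the task is to produce two stationary points with one and the same perturbation. The first proposition provides a candidate for one of them.

**Proposition 3.1.** *Let $g(0)=0$ and $0\in\partial g(0)$. Suppose that* (2) *holds on $B_\delta$ and that $g(x^0)>0$ for some $x^0\in B_\delta$. Then there are $\hat x\in B_\delta\setminus\{0\}$ and $\kappa\in(0,2\varepsilon]$ with*

$$\kappa\frac{\hat x}{\|\hat x\|}\in\partial g(\hat x),\qquad 0<g(\hat x)<\kappa\|\hat x\|.$$

**Proof.** Choose $t>0$ so small that the function

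$$x\mapsto \frac{g(x)}{\|x\|}-\frac{t}{\delta-\|x\|},\qquad x\in B_\delta\setminus\{0\},$$

is positive at $x^0$. It tends to $-\infty$ as $\|x\|\to\delta$. It is negative near $0$, because Lemma 2.2 (iii) with $u=0$ gives $\limsup_{x\to0}g(x)/\|x\|\le0$. Hence it attains a maximum $\alpha>0$ at some point $\hat x$, and $g(\hat x)>0$.

For $\varphi(x)=\|x\|\big(\alpha+t/(\delta-\|x\|)\big)$, the function $g-\varphi$ has a local maximum at $\hat x$. By Lemma 2.2 (ii), $\partial g(\hat x)$ contains $D\varphi(\hat x)=\kappa\hat x/\|\hat x\|$, where

$$\kappa=\frac{g(\hat x)}{\|\hat x\|}+\frac{t\|\hat x\|}{(\delta-\|\hat x\|)^2}>\frac{g(\hat x)}{\|\hat x\|}.$$

Finally, apply (2) with $(x,z)=(\hat x,0)$ and with $(x,z)=(0,\hat x)$. This gives $\kappa\|\hat x\|\le g(\hat x)+\varepsilon\|\hat x\|\le2\varepsilon\|\hat x\|$. □

Lemma 2.2 and Proposition 3.1 also apply to $h_1$, viewed as a function of $(x,y)$ that does not depend on $y$. The next proposition treats degenerate equality constraints.

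**Proposition 3.2.** *Let the problem be in normal form with* (N1). *Suppose that every neighbourhood of $0$ contains a point $x^0$ with $h_1(x^0)>0$ and $g(x^0)\ge0$. Then* (U) *fails.*

**Proof.** Put $v=Df(0)$. Let $\eta\in(0,1)$ and $\varepsilon=\eta^2/4$. Choose $\delta\in(0,\varepsilon]$ such that (2) holds on $B_\delta$ for both $g$ and $h_1$, and

$$\|Df(x)-v\|\le\varepsilon,\qquad \|Dh_i(x)\|\le\varepsilon\ \ (i\in I),\qquad g(x)\ge-\varepsilon\qquad\text{for }x\in B_\delta.$$

Then $|h_i(x)|\le\varepsilon\|x\|$ on $B_\delta$. Fix $x^0\in B_\delta$ as in the hypothesis.

We construct $\hat x\in B_\delta\setminus\{0\}$ and $p$ with $\|p\|\le(\|v\|+4)\eta$ such that both $0$ and $\hat x$ are stationary for $SIP(p)$. Since $\eta$ is arbitrary, this proves the assertion. In both cases below we take $\beta=0$ and

$$b_i=-h_i(\hat x)\,\hat x/\|\hat x\|^2,\qquad i=2,\dots,m.$$

Thus $\|b_i\|\le\varepsilon$, and the perturbed equations with $i\ge2$ hold at $0$ and at $\hat x$. Their multipliers will be zero.

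*Case 1. $v=0$.*

Take $d=0$ and $c=\eta$, so that the perturbed inequalities hold strictly on $B_\delta$. Proposition 3.1, applied to $h_1$, gives $\hat x$ and $\kappa\in(0,2\varepsilon]$ with

$$Dh_1(\hat x)=\kappa e,\qquad 0<h_1(\hat x)<\kappa\|\hat x\|,\qquad\text{where } e=\hat x/\|\hat x\|.$$

The vector $w=\eta e-Df(\hat x)$ satisfies $w\cdot e\ge\eta-\varepsilon\ge(\eta+\varepsilon)/2\ge\|w\|/2$. Define

$$\tau=\frac{h_1(\hat x)}{w\cdot\hat x}>0,\qquad \lambda=\frac{\eta}{\kappa},\qquad b_1=-\tau w,\qquad a=w+\lambda b_1.$$

Then $\|b_1\|\le2h_1(\hat x)/\|\hat x\|<2\kappa\le\eta$ and $\|a\|\le\eta+\varepsilon+2\eta\le4\eta$. Since $h_1(\hat x)+b_1\cdot\hat x=0$, both $0$ and $\hat x$ are feasible. Both are stationary, because

$$Df(0)+a=\Big(\lambda-\frac1\tau\Big)\big(Dh_1(0)+b_1\big),\qquad Df(\hat x)+a=\eta e+\lambda b_1=\lambda\big(Dh_1(\hat x)+b_1\big).$$

*Case 2. $v\ne0$.*

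By (4), $g(0)=0$ and $v\in\partial g(0)$. Write $x^0=Te$ with $T>0$ and $\|e\|=1$. The function $t\mapsto h_1(te)/t$ tends to $0$ as $t\downarrow0$ and is positive at $T$. So its derivative is nonzero at some $t\in(0,T)$. For $\hat x=te$ this gives

$$\sigma:=Dh_1(\hat x)\cdot\hat x-h_1(\hat x)\ne0,\qquad |\sigma|\le2\varepsilon t.$$

For $u\in\partial g(\hat x)$, inequality (2) yields

$$0=g(0)\le g(\hat x)-t\,u\cdot e+\varepsilon t,\qquad 0\le g(x^0)\le g(\hat x)+(T-t)\,u\cdot e+\varepsilon(T-t).$$

Adding these with the weights $(T-t)/T$ and $t/T$, we get $g(\hat x)\ge-2\varepsilon t$. Inequality (2) also gives $0\le g(x^0)\le T(v\cdot e+\varepsilon)$, so $v\cdot e\ge-\varepsilon$.

Take $a=d=\eta e$ and $c=0$. The vector $w=Df(\hat x)+a$ satisfies $w\cdot e\ge\eta-2\varepsilon\ge\eta/2$. Define

$$\theta=\frac{\sigma}{w\cdot\hat x},\qquad b_1=\theta w-Dh_1(\hat x).$$

Then $0<|\theta|\le4\varepsilon/\eta=\eta$ and $\|b_1\|\le(\|v\|+3)\eta$.

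The point $0$ is stationary for $SIP(p)$, since it is feasible, the perturbed minimum function vanishes there, and $Df(0)+a=v+d\in\partial g(0)+d$. The point $\hat x$ is feasible, since

$$h_1(\hat x)+b_1\cdot\hat x=0,\qquad g(\hat x)+d\cdot\hat x\ge(\eta-2\varepsilon)t>0.$$

It is stationary, since $Df(\hat x)+a=\theta^{-1}(Dh_1(\hat x)+b_1)$. □

For inequality constraints the multipliers must be nonnegative, and we no longer keep $0$ as one of the two points. Instead, a fixed point argument determines the second point and the perturbation simultaneously.

**Proposition 3.3.** *Let the problem be in normal form with* (N2). *Suppose that $g$ takes a positive value in every neighbourhood of $0$. Then* (U) *fails.*

**Proof.** By (N2) and (4), $v=Df(0)$ belongs to $\partial g(0)$. Let $\eta\in(0,1)$ and $\varepsilon=\eta/40$. Choose $\delta\in(0,\varepsilon]$ such that (2) and $\|Df(x)-v\|\le\varepsilon$ hold on $B_\delta$. Proposition 3.1 gives $\hat x\in B_\delta$ and $u\in\partial g(\hat x)$ with

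$$\|u\|\le2\varepsilon,\qquad 0<\sigma:=u\cdot\hat x-g(\hat x)<2\varepsilon\|\hat x\|.$$

Put $\rho=3\sigma/\eta$ and $K=\operatorname{cl}B_\rho$. Then $\rho<\|\hat x\|$, so $K\subset B_\delta$ and $\hat x\notin K$.

*Step 1. A family of problems with the stationary point $\hat x$.*

For $z\in K$ and $\theta>0$ define

$$a(z)=v+\frac\eta\rho z-Df(z),\qquad d(z)=-u+\theta\big(Df(\hat x)+a(z)\big),\qquad c(z)=-g(\hat x)-d(z)\cdot\hat x.$$

These functions are continuous, and $\|a(z)\|\le\eta+\varepsilon$. As $\theta\downarrow0$, we have $d(z)\to-u$ and $c(z)\to\sigma$ uniformly on $K$. Fix $\theta>0$ such that

$$\|d(z)\|\le3\varepsilon,\qquad \sigma/2\le c(z)\le2\sigma\qquad\text{for }z\in K. \tag{5}$$

The perturbation $p(z)=(a(z),d(z),c(z))$ satisfies $\|p(z)\|\le2\eta$. The minimum function of $SIP(p(z))$ vanishes at $\hat x$, and $Df(\hat x)+a(z)=\theta^{-1}(u+d(z))$. Hence $\hat x$ is stationary for $SIP(p(z))$, for every $z\in K$.

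*Step 2. Some $z\in K$ is itself stationary for $SIP(p(z))$.*

Let $\Lambda(z)=g(z)+d(z)\cdot z+c(z)$ and

$$S(z)=\begin{cases}\{0\}&\text{if }\Lambda(z)>0,\\ [0,2]&\text{if }\Lambda(z)=0,\\ \{2\}&\text{if }\Lambda(z)<0.\end{cases}$$

Consider on $K$ the set-valued map

$$\Phi(z)=\Big\{v+\frac\eta\rho z-\mu\big(u'+d(z)\big)\ \Big|\ \mu\in S(z),\ u'\in\partial g(z)\Big\}.$$

Its graph is compact, since this holds for $S$ and $\partial g$ over $K$. Its values are nonempty and convex, because $[0,2]\,C=\operatorname{conv}(\{0\}\cup2C)$ for every nonempty convex set $C$.

Let $\zeta\in\Phi(z)$ correspond to $\mu$ and $u'$. Applying (2) at $z$ and at $0$, we get $u'\cdot z\le g(z)+\varepsilon\rho$ and $g(z)\le v\cdot z+\varepsilon\rho$. With (5) it follows that

$$(u'+d(z))\cdot z\le\Lambda(z)-c(z)+\varepsilon\rho,\qquad v\cdot z\ge\Lambda(z)-c(z)-4\varepsilon\rho.$$

Since $0\le\mu\le2$, this implies

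$$\zeta\cdot z\ge\frac\eta\rho\|z\|^2+(1-\mu)\Lambda(z)+(\mu-1)c(z)-6\varepsilon\rho.$$

Here $(1-\mu)\Lambda(z)\ge0$ by the definition of $S$, and $6\varepsilon\rho=9\sigma/20<\sigma/2$. Therefore

$$\zeta\cdot z>\frac\eta\rho\|z\|^2+(\mu-1)c(z)-\frac\sigma2. \tag{6}$$

For $\|z\|=\rho$, (5) and (6) give $\zeta\cdot z>3\sigma-2\sigma-\sigma/2>0$. By Lemma 2.5 there are $z\in K$, $\mu\in S(z)$ and $u'\in\partial g(z)$ with $\zeta=0$, that is,

$$Df(z)+a(z)=\mu\big(u'+d(z)\big).$$

If $\mu=2$, then (5) and (6) would give $0>c(z)-\sigma/2\ge0$. Thus $\mu<2$, so $\Lambda(z)\ge0$ and $\mu\Lambda(z)=0$. Hence $z$ is stationary for $SIP(p(z))$.

The problem $SIP(p(z))$ now has the two different stationary points $z$ and $\hat x$ in $B_\eta$, and $\|p(z)\|\le2\eta$. Since $\eta$ is arbitrary, (U) fails. □

We can now prove the main result.

**Theorem 3.4.** *Let $\bar x$ be a stationary point of $SIP(f,H,G)$ which satisfies* (U). *Then EMFCQ holds at $\bar x$ if and only if* (F) *holds.*

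*More precisely, if EMFCQ fails, then there are a neighbourhood $V$ of $\bar x$ and one function among $h_1,\dots,h_m,G$ such that subtracting any positive constant from this function leaves no feasible point in $V$.*

**Proof.** By Lemma 2.4, it suffices to prove the last assertion. By Remark 2.6, we may assume that the problem is in normal form.

*Case 1.* (N1) *holds.* By (U) and Proposition 3.2, some neighbourhood $V$ of $0$ contains no point with $h_1>0$ and $g\ge0$. For $t>0$, the system $h_1(x)-t=0$, $g(x)\ge0$ then has no solution in $V$.

*Case 2.* (N2) *holds.* By (U) and Proposition 3.3, $g\le0$ on some neighbourhood $V$ of $0$. For $t>0$, the inequality $g(x)-t\ge0$ then has no solution in $V$.

If the reduced problem has dimension zero, both conclusions hold trivially. □

**Corollary 3.5.** *If $\bar x$ is strongly stable with respect to affine perturbations, then EMFCQ holds at $\bar x$.*

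This contains [4, Theorem 3.4]. The proofs use $f$ only through the continuous map $Df$, so they remain valid when $Df$ is replaced by any continuous vector field. They also cover a $C^1$ matrix constraint $A(x)\succeq0$, by taking $G(x,y)=y^\top A(x)y$ on the unit sphere. In that case $A(x)$ is perturbed only by an affine function times the identity matrix.

### Canonical perturbations

In this part we assume in addition that $G\in C^2(\mathbb R^n\times\mathbb R^r,\mathbb R)$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^r$ of degree at most $2n+2$, with any norm. A *canonical perturbation* $\pi=(a,\beta,c)\in\mathbb R^n\times\mathbb R^m\times\mathcal P$ leads to the problem $SIP[\pi]$ with data

$$f(x)+a\cdot x,\qquad H(x)+\beta,\qquad G(x,y)+c(y).$$

Let $\Sigma$ be the set of pairs $(\pi,x)$ such that $x$ is stationary for $SIP[\pi]$. We consider the following condition.

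**(C)** There is a closed neighbourhood $W$ of $(0,\bar x)$ such that $\Sigma\cap W$ is closed.

Condition (C) passes to the reduced problem of Remark 2.6, with the same space $\mathcal P$. Indeed, the reduced set $\Sigma$ is locally the preimage of the original one under a continuous map. The reduced function $G$ need not be $C^2$ in $x$, but $D_yG$ and $D_y^2G$ remain continuous in $(x,y)$, and only this is used below.

The next proposition turns (C) into a property akin to the cone continuity of [1]. The device of isolating finitely many active indices by adding a function of $y$ is taken from [4].

**Proposition 3.6.** *Let the problem be in normal form and let* (C) *hold. Then there is $\gamma>0$ with the following property. Let $y^j$, $j\in J$, be at most $n+1$ different points of $Y_0(0)$. Suppose that $x^\nu\to0$, $w^\nu\to w$, $\|w-Df(0)\|\le\gamma$ and*

$$w^\nu\in\operatorname{span}\{Dh_i(x^\nu)\mid i\in I\}+\operatorname{cone}\{D_xG(x^\nu,y^j)\mid j\in J\}.$$

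*Then $w\in\operatorname{cone}\{D_xG(0,y^j)\mid j\in J\}$.*

**Proof.** Choose $\gamma$ such that $((a,0,c),0)$ is an interior point of $W$ whenever $\|a\|,\|c\|\le\gamma$. Let

$$\omega(y)=t\prod_{j\in J}\|y-y^j\|^2,$$

where $t>0$ is so small that $\omega\in\mathcal P$ has norm at most $\gamma$.

Suppose first that $J\neq\emptyset$. Since the $y^j$ are different, $\omega(y)\ge t'\min_j\|y-y^j\|^2$ for some $t'>0$. The functions $\Delta^\nu=G(x^\nu,\cdot)-G(0,\cdot)$ tend to zero in the $C^2$-norm on a closed ball containing $Y$.

Let $\chi^\nu\in\mathcal P$ be the polynomial of the form

$$\chi^\nu(y)=\sum_{j\in J}\ell_j^\nu(y)\prod_{i\in J\setminus\{j\}}\|y-y^i\|^2,\qquad \ell_j^\nu\text{ affine},$$

which has the same values and gradients as $\Delta^\nu$ at all $y^j$. The data at $y^j$ determine $\ell^\nu_j$ uniquely and linearly, so $\chi^\nu\to0$. Taylor's formula at the nearest point $y^j$ gives

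$$|\Delta^\nu(y)-\chi^\nu(y)|\le\varepsilon_\nu\min_j\|y-y^j\|^2\quad\text{on }Y,\qquad \varepsilon_\nu\to0.$$

Hence $|\Delta^\nu-\chi^\nu|\le\omega$ on $Y$ for large $\nu$. If $J=\emptyset$, the same holds with $\chi^\nu=0$, because then $\omega\equiv t$.

Put $\pi^\nu=(w^\nu-Df(x^\nu),\,-H(x^\nu),\,\omega-\chi^\nu)$. For large $\nu$, the function

$$G(x^\nu,\cdot)+\omega-\chi^\nu=G(0,\cdot)+\omega+(\Delta^\nu-\chi^\nu)$$

is nonnegative on $Y$ and vanishes at each $y^j$. Thus $(\pi^\nu,x^\nu)\in\Sigma\cap W$ for large $\nu$. By (C), the point $0$ is stationary for $SIP[(w-Df(0),0,\omega)]$. In that problem the objective gradient at $0$ is $w$, the active indices are exactly the $y^j$, and all equality gradients vanish at $0$. The assertion follows. □

**Theorem 3.7.** *Let $G\in C^2(\mathbb R^n\times\mathbb R^r,\mathbb R)$, and let $\bar x$ be a stationary point of $SIP(f,H,G)$. Then EMFCQ holds at $\bar x$ if and only if* (C) *and* (F) *hold.*

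**Proof.** Suppose first that EMFCQ holds. Lemma 2.4 gives (F). Let $\Sigma'$ be the set of pairs $(\pi,x)$ such that $x$ is feasible for $SIP[\pi]$ and

$$\mu_0(Df(x)+a)=\sum_{i\in I}\lambda_iDh_i(x)+\sum_{j=1}^{n}\mu_jD_xG(x,y^j),\qquad \sum_{i\in I}|\lambda_i|+\sum_{j=0}^n\mu_j=1,$$

for some $\lambda_i\in\mathbb R$, $\mu_j\ge0$ and $y^j\in Y$ with $\mu_j(G(x,y^j)+c(y^j))=0$, $j\ge1$. By compactness, $\Sigma'$ is closed, and so is the subset $Z$ of pairs which admit $\mu_0=0$. Carathéodory's theorem gives $\Sigma\subset\Sigma'$, and clearly $\Sigma'\setminus Z\subset\Sigma$.

We have $(0,\bar x)\notin Z$. Indeed, multiplying a relation with $\mu_0=0$ by the vector $\xi$ from (3) shows that all $\mu_j$ vanish, and then all $\lambda_i$ vanish by linear independence. So (C) holds for any closed neighbourhood $W$ of $(0,\bar x)$ which misses $Z$.

Conversely, suppose that (C) and (F) hold and that EMFCQ fails. We may assume normal form. The dimension is then positive, since otherwise (F) fails. Let $\gamma$ be as in Proposition 3.6.

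*Step 1. Choice of finitely many constraints.*

We select functions $g_0,\dots,g_q$ with $0\le q\le n$. Under (N1), $g_0=h_1$. All other $g_j$, including $g_0$ under (N2), have the form $G(\cdot,y^j)$ with different $y^j\in Y_0(0)$. The gradients $v_j=Dg_j(0)$ will satisfy

$$v_1,\dots,v_q\text{ are linearly independent},\qquad -v_0,\ Df(0)\in\operatorname{cone}\{v_1,\dots,v_q\}. \tag{7}$$

Under (N1) we have $v_0=0$, and it suffices to apply Carathéodory's theorem to $Df(0)$.

Under (N2), choose a minimal set $\{y^0,\dots,y^l\}\subset Y_0(0)$ with $0\in\operatorname{conv}\{v_0,\dots,v_l\}$. By minimality, there is up to multiples exactly one linear relation among $v_0,\dots,v_l$, and its coefficients can all be taken positive. So any $l$ of these vectors form a basis of their span $L$.

Carathéodory's theorem in $\mathbb R^n/L$ gives $y^{l+1},\dots,y^q\in Y_0(0)$ such that $v_{l+1},\dots,v_q$ are linearly independent modulo $L$ and $Df(0)=\sum_{j=0}^q\mu_jv_j$ with $\mu_j\ge0$ for $j>l$. By adding a multiple of the positive relation, we make $\mu_0,\dots,\mu_l$ nonnegative with one of them zero. After renumbering, $\mu_0=0$, and (7) holds.

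In either case, increasing the coefficients of $Df(0)$ slightly gives

$$\bar w=\sum_{j=1}^q\bar\mu_jv_j\qquad\text{with all }\bar\mu_j>0\text{ and }\|\bar w-Df(0)\|\le\gamma/2.$$

*Step 2. The positive dependence persists near $0$.*

We claim the following constant positive linear dependence property (cf. [12]):

$$-Dg_0(x)\in\operatorname{cone}\{Dg_1(x),\dots,Dg_q(x)\}\qquad\text{for all }x\text{ near }0. \tag{8}$$

Near $0$ there is a unique decomposition $Dg_0(x)=R(x)-\sum_{j=1}^q\alpha_j(x)Dg_j(x)$ with $R(x)$ orthogonal to $Dg_1(x),\dots,Dg_q(x)$. By (7), $R(0)=0$ and $\alpha_j(0)\ge0$.

Suppose that (8) fails along a sequence $x^\nu\to0$. For each $\nu$, either $R(x^\nu)\neq0$ or some $\alpha_j(x^\nu)$ is negative. So there is a largest $\tau_\nu\ge0$ with

$$\tau_\nu\|R(x^\nu)\|\le\gamma/2,\qquad \bar\mu_j+\tau_\nu\alpha_j(x^\nu)\ge0,\quad j=1,\dots,q. \tag{9}$$

After passing to a subsequence, one fixed inequality in (9) is an equality for all $\nu$, and $\tau_\nu R(x^\nu)$ converges to a vector $R^*$. This vector is orthogonal to $v_1,\dots,v_q$, and $\|R^*\|\le\gamma/2$. Now

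$$w^\nu:=\tau_\nu Dg_0(x^\nu)+\sum_{j=1}^q\big(\bar\mu_j+\tau_\nu\alpha_j(x^\nu)\big)Dg_j(x^\nu)=\sum_{j=1}^q\bar\mu_jDg_j(x^\nu)+\tau_\nu R(x^\nu)$$

converges to $\bar w+R^*$. By Proposition 3.6 and (7), this limit lies in $\operatorname{span}\{v_1,\dots,v_q\}$, so $R^*=0$. Hence the equality in (9) is $\bar\mu_k+\tau_\nu\alpha_k(x^\nu)=0$ for some $k\ge1$.

We may therefore apply Proposition 3.6 again, this time without the index $y^k$. It gives $\bar w=\sum_{0\le j\le q,\ j\ne k}\mu_j'v_j$ with $\mu'_j\ge0$. Comparing the coefficients of $v_k$ yields $\bar\mu_k=-\mu_0'\alpha_k(0)\le0$. This contradiction proves (8).

*Step 3. Failure of* (F).

Complete $g_1,\dots,g_q$ to a $C^1$-coordinate system which maps a neighbourhood $V$ of $0$ onto a ball centred at $0$, and $0$ to $0$. By (8), in these coordinates the first $q$ partial derivatives of $g_0$ are nonpositive and the others vanish. Integrating along segments from $0$, we get $g_0(x)\le0$ for all $x\in V$ with $g_1(x),\dots,g_q(x)\ge0$.

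Hence no feasible point remains in $V$ when a positive constant is subtracted from $h_1$ under (N1), or from $G$ under (N2). This contradicts (F). □

**Corollary 3.8.** *Let $G\in C^2(\mathbb R^n\times\mathbb R^r,\mathbb R)$. Suppose that, for all $\pi$ in a neighbourhood of $0$, the problem $SIP[\pi]$ has exactly one stationary point $x(\pi)$ in a fixed neighbourhood of $\bar x$. If $x(\cdot)$ is continuous on a neighbourhood of $0$, then EMFCQ holds at $\bar x$.*

**Proof.** Near $(0,\bar x)$, the set $\Sigma$ is the graph of a continuous map, which gives (C). Since $\mathcal P$ contains the constants and $x(0)=\bar x$, (F) holds as well. □

### Limits of the results

**Example 3.9.** In each of the following problems, $m=0$, the point $\bar x=0$ is stationary, and EMFCQ fails there.

(a) *The linear term in the constraint cannot be omitted in Corollary 3.5.* Let $f(x)=x^2/2$, $G(x,y)=\max\{x,0\}^3$ and $Y=[0,1]$. Add any $C^2$-small function $\tilde f(x)$ to $f$ and any small continuous function $c(y)$ to $G$, and put $c_0=\min_Yc$.

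If $c_0\ge0$, the feasible set is $\mathbb R$ and all active gradients vanish. If $c_0<0$, the feasible set is $[|c_0|^{1/3},\infty)$ and the active gradient at its endpoint is positive. In both cases the only stationary point in $[-1,1]$ is the minimizer of the strictly convex function $f+\tilde f$ on the feasible part of $[-1,1]$. It tends to $0$ with the perturbation.

Thus $0$ is strongly stable with respect to these perturbations. The example also shows that continuity at $\pi=0$ alone is not enough in Corollary 3.8.

(b) *The constant term cannot be omitted in Corollary 3.5, and* (U) *alone does not imply EMFCQ.* Let $f(x)=x$, $G(x,y)=yx$ and $Y=[-1,1]$, and let $|a|,|d|<1$. The feasible set of $SIP(p)$ is empty for $c<0$, equals $\{0\}$ for $c=0$, and is a compact interval for $c>0$. If it is nonempty, its least element is the only stationary point.

(c) *The perturbation of the objective cannot be omitted from* (U) *in Theorem 3.4.* Let $f(x)=x_2$, $G(x,y)=x_1^2+yx_2$ and $Y=[-1,1]$. Then $g(x)=x_1^2-|x_2|$, and (F) holds. For $a=0$ and $\|d\|<1$, a stationary point must satisfy

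$$x_1=-d_1/2,\qquad x_2\le0,\qquad (1+d_2)x_2=d_1^2/4-c.$$

So there is at most one.

(d) *In Theorem 3.4, "at most one" in* (U) *cannot be replaced by "at most two".* Let $f(x)=x^2/2$, $G(x,y)=x^2$ and $Y=[0,1]$. The feasible set of $SIP(p)$ is $\mathbb R$ or the union of two disjoint closed half-lines. Each component contains exactly one stationary point, and these points tend to $0$ as $p\to0$.

(e) *The space $\mathcal P$ cannot be replaced by the constants in Theorem 3.7 and Corollary 3.8.* Let $f(x)=x$, $G(x,y)=yx+(1-y)x^3$ and $Y=[0,1]$. Then $g(x)=\min\{x,x^3\}$ is a homeomorphism of $(-1,1)$, and every $\partial g(x)$ contains a positive number. For real $a,c\in(-1,1)$, the only stationary point in $(-1,1)$ is $g^{-1}(-c)$, which depends continuously on $(a,c)$.
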